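# Convergence of asynchronous nonlinear multisplitting methods without a common norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splittings that converge separately may diverge when they are combined. We ask which weights prevent this when the traces of the weighting matrices (the loads) are prescribed and each splitting contracts at the solution in its own weighted $\ell_p$ norm, with one $p$ for all splittings. The weights that make the synchronous method locally convergent for all such splittings are exactly the solutions of a transportation problem with an entropy term of size $1/p$. With these weights, the asynchronous method on $L$ processors converges locally if the contraction factors are below $L^{-\gamma}$, where $\gamma=\min\{1/p,1-1/p\}$. For weights chosen from the norms and loads, this threshold is optimal in the worst case up to a factor of five. In particular, splittings that individually satisfy the Chazan–Miranker condition can always be combined, without overlap and with any prescribed block sizes, into a locally convergent asynchronous method.

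**Keywords:** nonlinear multisplittings, asynchronous iterations, weighting matrices, optimal transport

**AMS subject classification:** 65H10, 65F10, 65Y05

## 1. Introduction

Let $x^*\in\mathbb R^n$ be a solution of a nonlinear system $F(x)=0$. In a multisplitting method, $L$ processors apply iterations $T_1,\dots,T_L$ to this system, and their results are averaged with nonnegative diagonal matrices $E_l$ that sum to $I$. These methods are due to O'Leary and White [11] for linear systems and to Frommer [5] for nonlinear ones. Szyld and Xu [17] proved that the asynchronous version converges locally if

$$\rho\Big(\sum_{l=1}^L E_l|H_l|\Big)<1,\qquad H_l=T_l'(x^*). \tag{1}$$

For a single splitting, this is the condition of Chazan and Miranker [4].

Example 4.7 of [17] has two splittings with $\rho(|H_l|)=1/2$. Condition (1) fails for one distribution of the unknowns, and it is restored by the weights $0.1I$ and $0.9I$. A repair of this kind is always possible, since weights near $E_1=I$ essentially discard all processors but one. We ask what can be done when the share $\operatorname{tr}E_l$ of every processor is fixed beforehand. Do convergent weights still exist, and which are they?

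The usual convergence theorems rely on a norm in which all the splittings contract. Bahi, Miellou and Rhofir [2] assume a common weighted max norm, and the hypotheses of weak regularity or $H$-compatibility in [17] produce one. Weights have been optimized for banded $M$-matrices [1], and during a synchronous iteration for positive definite systems [18]. One can also minimize the spectral radius of a nonnegative matrix whose rows are chosen independently [3], but this gives no control of the loads.

Here each $H_l$ contracts in its own weighted $\ell_p$ norm, and the weight vectors of these norms are unrelated. We prove the following.

* The weights that guarantee synchronous local convergence for all such splittings are precisely the minimizers of an explicit transport functional (theorems 4.1 and 4.2). The common max norm of [2] is the case in which this functional is constant.
* These weights also guarantee asynchronous local convergence, with no loss for $p=1,\infty$ and with a loss of at most $L^\gamma$ in general. The exponent is optimal for weights chosen from the norms and loads (theorem 4.3).
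* If every $\rho(|H_l|)<1$, then (1) holds for some partition of the unknowns with any prescribed block sizes (theorem 5.1).
* Contractions in unrelated absolute norms can be treated at the cost of a universal constant (theorem 5.3).

Section 2 describes the methods, and section 3 defines the weights. The main results are in section 4. Partitions and absolute norms are treated in section 5, and section 6 returns to the example of [17].

## 2. Asynchronous nonlinear multisplitting methods

A nonlinear splitting is a map $\widehat F_l$ with $\widehat F_l(x,x)=F(x)$, and $T_l(x)$ denotes an exact or approximate solution $y$ of $\widehat F_l(x,y)=0$. We assume only that $T_l$ is defined near $x^*$, that $T_l(x^*)=x^*$, and that $H_l=T_l'(x^*)$ exists. This covers the exact, Newton and SOR variants in [17]. For the first two, $H_l=M_l^{-1}N_l$, where $M_l=\partial_2\widehat F_l(x^*,x^*)$ and $N_l=-\partial_1\widehat F_l(x^*,x^*)$.

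All matrices with $\rho(H_l)<1$ occur in this way: take $F(x)=x$ and $\widehat F_l(x,y)=x+(I-H_l)^{-1}(y-x)$. Throughout, the maps $T_l$ are given, and only the weights $E=(E_1,\dots,E_L)$ are chosen. We write

$$B_l=E_lH_l,\qquad H=\sum_l B_l,\qquad R=\sum_l E_l|H_l|.$$

The synchronous method is $x^{k+1}=\sum_lE_lT_l(x^k)$. By Ostrowski's theorem [12], it converges locally if $\rho(H)<1$. The asynchronous method of [17] starts from $x_l^0=x^0$ and sets

$$z^k=\sum_jE_jx_j^{r(j,k)},\qquad x_l^k=\begin{cases}T_l(z^k),& l\in J_k,\\ x_l^{k-1},&\text{otherwise.}\end{cases} \tag{2}$$

Its iterates are $x^k=\sum_jE_jx_j^k$. A schedule is *admissible* if $r(j,k)\le k-1$, if $r(j,k)\to\infty$ as $k\to\infty$, and if each $l$ belongs to infinitely many $J_k$. We call $x^*$ a *point of attraction* of (2) if it has a neighborhood from which the iterates are defined and converge to $x^*$ under every admissible schedule.

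Condition (1) is too coarse when $1<p<\infty$, so we use a finer quantity. For a word $\alpha=l_1\cdots l_k$, put $B_\alpha=B_{l_1}\cdots B_{l_k}$, and let

$$\sigma=\lim_{k\to\infty}\Big(\sum_{|\alpha|=k}\|B_\alpha\|\Big)^{1/k}.$$

Up to normalization, this is the 1-radius of [8,15]. The limit exists by submultiplicativity and does not depend on the norm. Taking as norm the sum of the absolute values of the entries, we get

$$\rho(H)\le\sigma\le\rho(R). \tag{3}$$

The next lemma is a tool; the norm in its proof is a standard construction for this radius, cf. [15].

**Lemma 2.1.**

(a) Suppose that, for some norm, either $\sum_l\|B_lz\|\le\lambda\|z\|$ for all $z$, or $\|\sum_lB_lz_l\|\le\lambda\max_l\|z_l\|$ for all $z_1,\dots,z_L$. Then $\sigma\le\lambda$.

(b) If $\sigma<1$, then $x^*$ is a point of attraction of (2).

(c) If $\sigma>1$ and the $T_l$ are affine, then $x^*$ is not a point of attraction of (2).

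*Proof.* Take $x^*=0$.

(a) The first inequality gives $\sum_{|\alpha|=k}\|B_\alpha z\|\le\lambda^k\|z\|$, which we apply to a basis. The second is equivalent to the first for the matrices $B_l^{\mathrm T}$ and the dual norm, and transposition does not change $\sigma$.

(b) Choose $\sigma<\lambda<\mu<1$. The norm
$$h(f)=\sum_{k\ge0}\lambda^{-k}\sum_{|\alpha|=k}\|B_\alpha^{\mathrm T}f\|_2$$
satisfies $\sum_lh(B_l^{\mathrm T}f)\le\lambda h(f)$. Its dual norm $\|\cdot\|$ therefore satisfies the second inequality in (a). By differentiability, there is $\delta>0$ such that
$$\Big\|\sum_lE_lT_l(z_l)\Big\|\le\mu\max_l\|z_l\|\quad\text{whenever }\max_l\|z_l\|\le\delta.$$

Each $x_j^{r(j,k)}$ is either $x^0$ or $T_j(z^\kappa)$ for some $\kappa<k$. Hence $\|z^k\|\le C\|x^0\|+\mu\max_{\kappa<k}\|z^\kappa\|$ as long as the earlier $z^\kappa$ have norm at most $\delta$, where $C$ depends only on $E$ and the norm. By induction, $\|z^k\|\le C\|x^0\|/(1-\mu)\le\delta$ for all $k$ if $x^0$ is small enough.

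For large $k$ the value $x^0$ no longer occurs, and the indices $\kappa$ tend to infinity. Thus $\limsup\|z^k\|\le\mu\limsup\|z^k\|$. It follows that $z^k\to0$, and so $x^k\to0$.

(c) If $Hx^0=x^0$ for some $x^0\ne0$, the synchronous schedule does not converge to $0$. Otherwise, choose coordinate vectors $f,u$ for which $\sum_{|\alpha|=t}|f^{\mathrm T}B_\alpha u|$ is unbounded in $t$, and let $x^0=(I-H)^{-1}u$. One synchronous step gives $x^1=x^0-u$. Put $Z_0=\{x^0,x^1\}$ and $Z_{t+1}=\sum_lB_lZ_t$, a Minkowski sum of finite sets.

An earlier iterate $x^\kappa$ can be used as $z^k$ by setting $r(j,k)=\kappa$ for all $j$. In phase $t+1$, for each $(z_1,\dots,z_L)\in Z_t^L$, perform $L$ steps in which processor $l$ computes $T_l(z_l)$. The iterate after these steps is $\sum_lB_lz_l$. This schedule is admissible, and every point of every $Z_t$ is an iterate. The width of $Z_t$ in the direction $f$ is $\sum_{|\alpha|=t}|f^{\mathrm T}B_\alpha u|$, so the iterates are unbounded. In both cases $x^0$ can be scaled to be arbitrarily small. □

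## 3. Transport weights

Let $e_{li}$ be the $i$th diagonal entry of $E_l$. A *load vector* $\nu$ has positive entries with sum $n$, and $\mathcal E(\nu)$ is the set of weights with $\operatorname{tr}E_l=\nu_l$ for all $l$. Weights with entries in $\{0,1\}$ are called a *partition*. For a partition, $\nu_l$ is the number of unknowns assigned to processor $l$. For overlapping weights, it measures the processor's share of the result rather than its work.

Fix $1\le p\le\infty$ and positive vectors $w_1,\dots,w_L$, with entries $w_{li}$. For a positive vector $w$, put $\|x\|_{p,w}=\|(x_i/w_i)_i\|_p$. We use the same symbol for the induced matrix norm, which does not change when $w$ is multiplied by a positive number.

**Definition 3.1.** The *$p$-transport weights* are the minimizers over $\mathcal E(\nu)$ of
$$\Phi_p(E)=\sum_{l,i}e_{li}\log w_{li}+\frac1p\sum_{l,i}e_{li}\log e_{li},$$
where $0\log0=0$ and the second sum is omitted for $p=\infty$.

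For $p=\infty$ this is a transportation problem. For $p<\infty$ it is the entropic regularization of that problem, which is solved by Sinkhorn scaling. The following description of the solutions is classical [13,16].

**Lemma 3.2.** Weights $E\in\mathcal E(\nu)$ are $p$-transport weights if and only if there are $c_1,\dots,c_L>0$ such that

$$e_{li}=\frac{(c_lw_{li})^{-p}}{\sum_m(c_mw_{mi})^{-p}}\quad\text{for all }l,i\qquad(p<\infty), \tag{4}$$

$$c_lw_{li}=\min_mc_mw_{mi}\quad\text{whenever }e_{li}>0\qquad(p=\infty). \tag{5}$$

For $p<\infty$ the minimizer is unique. For $p=\infty$ and integer $\nu$, some minimizer is a partition.

*Proof.* The set $\mathcal E(\nu)$ is a transportation polytope and contains the positive point $e_{li}=\nu_l/n$. For $p<\infty$, the function $\Phi_p$ is strictly convex, and its minimizer is positive because $t\log t$ has slope $-\infty$ at $0$. The Lagrange conditions are then (4), with $\log c_l$ the multiplier of the $l$th load constraint. For $p=\infty$, condition (5) is complementary slackness. The vertices of the polytope are integral when $\nu$ is. □

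The constants $c_l$ balance the $L$ norms against each other, and this produces a single norm for the combined method.

**Lemma 3.3.** Let $E$ be $p$-transport weights, and replace each $w_l$ by $c_lw_l$. Put $v_i=(\sum_lw_{li}^{-p})^{-1/p}$ if $p<\infty$, and $v_i=\min_lw_{li}$ if $p=\infty$. Then, for all vectors $x,y_1,\dots,y_L$,

$$\|x\|_{p,v}=\big\|(\|x\|_{p,w_l})_l\big\|_p,\qquad \Big\|\sum_lE_ly_l\Big\|_{p,v}\le\big\|(\|y_l\|_{p,w_l})_l\big\|_p. \tag{6}$$

*Proof.* The identity follows from the definition of $v$. For $p<\infty$, (4) says that $e_{li}=(v_i/w_{li})^p$. By Jensen's inequality,
$$\frac{|\sum_le_{li}y_{li}|^p}{v_i^p}\le\sum_l\frac{e_{li}|y_{li}|^p}{v_i^p}=\sum_l\frac{|y_{li}|^p}{w_{li}^p},$$
and we sum over $i$. For $p=\infty$, (5) gives $|\sum_le_{li}y_{li}|/v_i\le\sum_le_{li}|y_{li}|/w_{li}\le\max_l\|y_l\|_{\infty,w_l}$. □

For $p=2$, the weights (4) have the form used in the covariance intersection rule of Julier and Uhlmann [9], and (6) is the inequality behind that rule.

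## 4. Local convergence

From now on, $\gamma=\min\{1/p,1-1/p\}$. Our main result consists of the next theorem and its converse.

**Theorem 4.1.** Let $E$ be $p$-transport weights for $w_1,\dots,w_L$ and any load vector. Suppose that $\|H_l\|_{p,w_l}\le\theta$ for all $l$. Then
$$\rho(H)\le\theta,\qquad \sigma\le L^\gamma\theta,$$
and $\rho(R)\le\theta$ if $p=1$ or $p=\infty$. Hence the synchronous method converges locally if $\theta<1$, and $x^*$ is a point of attraction of (2) if $L^\gamma\theta<1$.

*Proof.* Rescale the $w_l$ as in lemma 3.3. Taking $y_l=H_lz_l$ in (6), we obtain

$$\Big\|\sum_lB_lz_l\Big\|_{p,v}\le\theta\,\big\|(\|z_l\|_{p,w_l})_l\big\|_p. \tag{7}$$

If all $z_l$ equal $x$, the right side is $\theta\|x\|_{p,v}$. Thus $\rho(H)\le\theta$.

For arbitrary $z_l$, we have $\|z_l\|_{p,w_l}\le\|z_l\|_{p,v}$, so the right side of (7) is at most $L^{1/p}\theta\max_l\|z_l\|_{p,v}$. Lemma 2.1(a) gives $\sigma\le L^{1/p}\theta$.

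If only one $z_l$ is nonzero, (7) reads $\|B_lx\|_{p,v}\le\theta\|x\|_{p,w_l}$. By Hölder's inequality and (6),
$$\sum_l\|B_lx\|_{p,v}\le\theta\sum_l\|x\|_{p,w_l}\le L^{1-1/p}\theta\|x\|_{p,v}.$$
Lemma 2.1(a) now gives $\sigma\le L^{1-1/p}\theta$.

For $p=1,\infty$, the matrices $H_l$ and $|H_l|$ have the same norm, so the bound for $\rho(H)$ also applies to $R$. The convergence statements follow from Ostrowski's theorem and lemma 2.1(b). □

**Theorem 4.2.** Suppose that $E\in\mathcal E(\nu)$ does not minimize $\Phi_p$. Then there are nonnegative rank-one matrices $H_l$ with $\|H_l\|_{p,w_l}<1$ and $\rho(H)>1$. For the corresponding linear splittings, even the synchronous method diverges.

*Proof.* It suffices to find positive vectors $x,y_1,\dots,y_L$ such that

$$\|y_l\|_{p,w_l}<\|x\|_{p,w_l}\ \text{ for all }l,\qquad \sum_lE_ly_l>x\ \text{ componentwise.} \tag{8}$$

Indeed, choose $f_l\ge0$ with $f_l^{\mathrm T}x=1$ and with dual norm $1/\|x\|_{p,w_l}$. Then $H_l=y_lf_l^{\mathrm T}$ has norm less than one, and $Hx>x$. Since $H\ge0$, this gives $\rho(H)>1$.

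Let $p<\infty$, and put $d_{li}=w_{li}^{-p}$. Consider the strict inequalities
$$\sum_le_{li}\xi_{li}>0\ \text{ for all }i,\qquad \sum_id_{li}\xi_{li}<0\ \text{ for all }l.$$
If they have no solution, Gordan's theorem gives $a_i,b_l\ge0$, not all zero, with $a_ie_{li}=b_ld_{li}$ for all $l,i$. Summation over $l$ gives $a_i=\sum_lb_ld_{li}$. Hence some $b_l$ is positive, every $a_i$ is positive, and $e_{li}=b_ld_{li}/a_i$. Every $b_l$ is then positive because $\nu_l>0$. This is (4), contrary to the hypothesis.

So a solution $\xi$ exists. Let $\mathbf 1$ be the vector of ones, and take $x=\mathbf 1$ and $y_{li}=1+t\xi_{li}$. Then (8) holds for small $t>0$.

Now let $p=\infty$. The continuous map $\Psi(x)=\sum_l\|x\|_{\infty,w_l}E_lw_l$ sends nonzero nonnegative vectors to positive vectors. Brouwer's theorem on the simplex gives $x>0$ and $\lambda>0$ with $\Psi(x)=\lambda x$. Put $c_l=\|x\|_{\infty,w_l}$. Then
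$$c_lw_{li}\ge x_i,\qquad \sum_le_{li}c_lw_{li}=\lambda x_i,$$
so $\lambda\ge1$. If $\lambda=1$, then $c_lw_{li}=x_i$ whenever $e_{li}>0$, which is (5). Therefore $\lambda>1$, and (8) holds with $y_l=\lambda^{-1/2}c_lw_l$. □

Thus, for $p<\infty$, each load vector has exactly one choice of weights that is safe for the synchronous method. For $p=1$ and $p=\infty$, the safe weights for the synchronous and asynchronous methods coincide.

When $w_1=\dots=w_L$, the functional $\Phi_\infty$ is constant and all weights are safe, as in [2]. In that case the minimizer for $p<\infty$ is $E_l=(\nu_l/n)I$.

We next show that no other weights, overlapping or not, remove the factor $L^\gamma$.

**Theorem 4.3.** Let $L\ge2$, $1\le p\le\infty$, $n=L(L-1)/2$, and $\nu_l=n/L$. There are positive vectors $w_l$ and two families $(H_l)$ and $(\widetilde H_l)$, with $\|H_l\|_{p,w_l}\le1$ and $\|\widetilde H_l\|_{p,w_l}\le1$, such that for every $E\in\mathcal E(\nu)$ at least one family has $\sigma\ge L^\gamma/5$.

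*Proof.* Put $N=L-1$, so that $\nu_l=N/2$. Index the unknowns by the two-element subsets of $\{1,\dots,L\}$, and let $S_l$ consist of the $N$ subsets containing $l$. Set $w_{li}=1$ for $i\in S_l$ and $w_{li}=\tau$ otherwise, where $\tau\ge1$ will be chosen below.

Let $Q$ be an $N\times N$ submatrix of a Sylvester–Hadamard matrix of order less than $2N$. Its entries are $\pm1$, and $\|Q\|_1=\|Q\|_\infty=N$ and $\|Q\|_2\le\sqrt{2N}$. The Riesz–Thorin theorem gives $\|Q\|_p\le q:=2^\gamma N^{1-\gamma}$. Let $H_l$ equal $Q/q$ on $S_l\times S_l$ and vanish elsewhere, and let $(\widetilde H_l)_{ij}=w_{li}/(nw_{lj})$. Both families satisfy the norm bounds.

Fix $E\in\mathcal E(\nu)$, and put $\delta=N/(10n)$.

*Case 1: $e_{li}\le\delta$ whenever $i\notin S_l$.* We use the first family. For every $l$,

$$\sum_{m\ne l}e_{l,\{m,l\}}\ge N/2-n\delta=2N/5. \tag{9}$$

Consider $l_0,\dots,l_k$ with consecutive terms distinct. The sets $S_{l_{t-1}}$ and $S_{l_t}$ have exactly one common index. Consequently, the entries of $B_{l_1}\cdots B_{l_k}$ in row $\{l_0,l_1\}$ and in the columns of $S_{l_k}$ have absolute value
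$$q^{-k}\prod_{t=1}^ke_{l_t,\{l_{t-1},l_t\}}.$$
Sum over $l_0,l_1,\dots,l_{k-1}$, in this order, using (9) each time. Since $N\ge L/2$ and $\gamma\le1/2$, we get
$$\sigma\ge\frac{2N}{5q}=\frac25\Big(\frac N2\Big)^\gamma\ge\frac{L^\gamma}5.$$

*Case 2: $e_{l'i'}>\delta$ for some $i'\notin S_{l'}$.* We use the second family. The matrix $\sum_lE_l\widetilde H_l$ has the same nonzero eigenvalues as the $L\times L$ matrix
$$\Gamma_{ml}=\frac1n\sum_ie_{li}\frac{w_{li}}{w_{mi}}.$$
Put $C_{ml}=\sum_{i\in S_m}e_{li}$, so that $\Gamma\ge C/n$. The rows of $C$ sum to $|S_m|=N$, and its columns sum to $2\nu_l=N$.

Choose $m'\in i'$. Then $C_{m'l'}>\delta$ and $\Gamma_{m'l'}\ge\tau\delta/n$. By Birkhoff's theorem, $C$ is a nonnegative combination of at most $L^2$ permutation matrices. One of those containing the position $(m',l')$ has coefficient at least $\delta/L^2$. Let $\Pi$ be that permutation matrix with its $(m',l')$ entry replaced by $\tau$. Then $\Gamma\ge\delta\Pi/(nL^2)$, and (3) gives
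$$\sigma\ge\rho(\Gamma)\ge\frac{\delta\,\tau^{1/L}}{nL^2}.$$
This is at least $L$ for a sufficiently large $\tau$ that depends only on $L$. □

Multiply both families by $\theta$, where $5L^{-\gamma}<\theta<1$. By lemma 2.1(c), every choice of weights with these loads then fails for one of the two families. The theorem leaves open whether overlapping weights adapted to one particular family can always avoid the factor $L^\gamma$. For partitions they cannot, as example 5.2 shows.

## 5. Nonoverlapping and absolute norm cases

For $p<\infty$ the transport weights are all positive, so every processor must supply every component. In this section we first consider partitions, for which the load is the actual number of components supplied.

**Theorem 5.1.** Let $\nu$ be an integer load vector.

(a) There is a partition in $\mathcal E(\nu)$ with $\rho(R)\le\max_l\rho(|H_l|)$. In particular, if every $\rho(|H_l|)<1$, then $x^*$ is a point of attraction of (2) for this partition.

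(b) Let $p<\infty$ and $\theta_l=\|H_l\|_{p,w_l}$. Every partition that minimizes $\Phi_\infty$ over $\mathcal E(\nu)$ has $\sigma\le(\sum_l\theta_l^p)^{1/p}$.

*Proof.* (a) For $\lambda>\max_l\rho(|H_l|)$, put $w_l=(\lambda I-|H_l|)^{-1}\mathbf 1>0$. Then $|H_l|w_l<\lambda w_l$, so $\|H_l\|_{\infty,w_l}<\lambda$. Lemma 3.2 and theorem 4.1 give a partition with $\rho(R)\le\lambda$. There are finitely many partitions, so we may let $\lambda$ decrease to $\max_l\rho(|H_l|)$. Convergence follows from (3) and lemma 2.1(b).

(b) Rescale so that (5) holds with $c_l=1$, and put $v_i=\min_lw_{li}$. Then $v_i=w_{li}$ on the block of processor $l$, and $v\le w_l$ everywhere. Hence
$$\Big\|\sum_lB_lz_l\Big\|_{p,v}^p\le\sum_l\|H_lz_l\|_{p,w_l}^p\le\sum_l\theta_l^p\|z_l\|_{p,v}^p,$$
and lemma 2.1(a) applies. □

The bound in (a) is attained when the $H_l$ are multiples of $I$. To find a convergent partition, it suffices to know positive vectors with $|H_l|w_l<w_l$ and to solve one transportation problem. The existence statement in (a) can also be derived from Gale's permutation version of the KKM lemma [7].

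Part (a) applies to any convergent splittings with $M_l^{-1}N_l\ge0$, whether or not $F'(x^*)$ is monotone. It also applies to arbitrary $H$-splittings, for which $\rho(|M_l^{-1}N_l|)<1$ [6]. The $H$-compatibility assumed in [17, theorem 5.2] is therefore unnecessary when the distribution of the unknowns may be chosen.

**Example 5.2.** Let $Q$ be a Hadamard matrix of order $n=L$, and let $\nu_l=1$ and $H_l=\theta L^{\gamma-1}Q$. Interpolation gives $\|H_l\|_p\le\theta$. For any partition, each $B_l$ has one nonzero row, whose entries are $\pm\theta L^{\gamma-1}$. No cancellation occurs in the products $B_\alpha$, so $\sigma=L^\gamma\theta$. Thus the bound in theorem 5.1(b) is attained for $p\ge2$, and no partition does better.

We now allow norms of different types. A norm is *absolute* if $\|x\|=\|\,|x|\,\|$ for all $x$, and then its dual is also absolute. We use Grothendieck's inequality [14], which states that there is a constant $K_G<1.79$ with the following property. If a real matrix $(b_{ij})$ satisfies $|\sum b_{ij}s_it_j|\le\beta$ for all $s_i,t_j=\pm1$, then $\sum b_{ij}\langle u_i',u_j\rangle\le K_G\beta$ for all Euclidean unit vectors $u_i',u_j$.

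**Theorem 5.3.** Suppose that each $H_l$ has norm at most $\theta$ with respect to some absolute norm, which may depend on $l$. For every load vector $\nu$, there is $E\in\mathcal E(\nu)$ with $\rho(H)\le K_G\theta$. If $\nu$ is integer, there is a partition in $\mathcal E(\nu)$ with $\sigma\le K_G\sqrt L\,\theta$.

*Proof.* Fix $\lambda>K_G\theta$. We first show that each $H_l$ satisfies $\|H_l\|_{2,w_l}\le\lambda$ for some $w_l>0$. This is a finite-dimensional form of a known change-of-density argument, cf. [10], and we include the proof. Write $G=H_l=(g_{ij})$, and let $\|\cdot\|$ be its absolute norm.

Suppose that $\lambda^2D-G^{\mathrm T}DG$ is positive definite for some nonnegative diagonal $D$. Then $D$ is nonsingular, and we may take $w_{li}=D_{ii}^{-1/2}$.

If there is no such $D$, separation from the cone of positive definite matrices gives a nonzero matrix $Y$ with
$$\operatorname{tr}\big(YY^{\mathrm T}(\lambda^2D-G^{\mathrm T}DG)\big)\le0\quad\text{for all nonnegative diagonal }D.$$
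Write the rows of $Y$ as $\xi_ju_j$ and those of $GY$ as $\eta_iu_i'$, with $\xi,\eta\ge0$ and unit vectors $u_j,u_i'$. Taking $D$ with one nonzero entry shows that $\eta\ge\lambda\xi$.

Choose $f\ge0$ of dual norm one with $f^{\mathrm T}\xi=\|\xi\|$, and put $b_{ij}=f_ig_{ij}\xi_j$. Because the norm and its dual are absolute, $|\sum b_{ij}s_it_j|\le\theta\|\xi\|$ for all signs. Therefore
$$\lambda\|\xi\|\le f^{\mathrm T}\eta=\sum_{i,j}b_{ij}\langle u_i',u_j\rangle\le K_G\theta\|\xi\|.$$
Since $\xi\ne0$, this contradicts the choice of $\lambda$.

Theorems 4.1 and 5.1(b), with $p=2$, now give weights with $\rho(H)\le\lambda$ and, for integer $\nu$, a partition with $\sigma\le\sqrt L\,\lambda$. Finally, let $\lambda$ decrease to $K_G\theta$. The first claim follows from the compactness of $\mathcal E(\nu)$ and the continuity of $\rho$. The second follows because there are finitely many partitions. □

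By example 5.2 with $p=2$, the bound for partitions is optimal up to the constant $K_G$ whenever a Hadamard matrix of order $L$ exists.

## 6. A numerical example

Let $U$ be the $n\times n$ matrix with ones on the first superdiagonal and zeros elsewhere, and put
$$H_1=\tfrac12I+U,\qquad H_2=\tfrac12I+U^{\mathrm T}.$$
For $n=2$, these are the iteration matrices of [17, example 4.7]. They also arise at $x^*=0$ from $F(x)_i=\exp(x_i)-1$ and $\widehat F_l(x,y)=F(x)+(I-H_l)^{-1}(y-x)$. Both matrices are nonnegative, so $\rho(H)=\sigma=\rho(R)$ for all weights.

The scalar weights $E_1=aI$ and $E_2=(1-a)I$ give
$$\rho(R)=\tfrac12+2\sqrt{a(1-a)}\,\cos\frac{\pi}{n+1}.$$
Thus equal scalar weights violate (1) for every $n\ge2$, and the choice $a=0.1$ violates it for $n\ge5$.

Take $w_{1i}=4^{-i}$ and $w_{2i}=4^i$. Then $\|H_l\|_{p,w_l}\le3/4$ for every $p$. For $p<\infty$ and equal loads, the transport weights are
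$$e_{1i}=\frac1{1+16^{\,p((n+1)/2-i)}},\qquad e_{2i}=1-e_{1i}.$$

For $p=\infty$ and any integer loads, the transportation problem assigns the first $\nu_2$ unknowns to processor 2 and the rest to processor 1. The matrix $R$ is then block diagonal with triangular blocks, and $\rho(R)=1/2$.

Every other partition with these loads assigns some index $i$ to processor 1 and $i+1$ to processor 2. The corresponding $2\times2$ principal submatrix has spectral radius $3/2$, which is also the largest row sum of $R$, so $\rho(R)=3/2$. Hence exactly one of the $\binom n{\nu_1}$ partitions satisfies (1), and it is the one selected by $\Phi_\infty$. Table 1 compares these choices.

**Table 1.** The value of $\rho(R)$, to two decimals.

| Weights | Loads | $n=2$ | $n=10$ |
|---|---|---|---|
| any partition except the transport partition | equal | 1.50 | 1.50 |
| $E_1=E_2=I/2$ | equal | 1.00 | 1.46 |
| $E_1=0.1I,\ E_2=0.9I$ | $1:9$ | 0.80 | 1.08 |
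| transport weights, $p=1$ | equal | 0.70 | 0.75 |
| transport weights, $p=2$ | equal | 0.56 | 0.56 |
| transport partition, $p=\infty$ | equal | 0.50 | 0.50 |
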